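\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\km}{k_{\max}}

\title[The Sample Complexity of Estimating the Number of Clusters]{The Sample Complexity of Estimating the Number of Smooth Log-concave Clusters in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how many observations are needed to estimate the number of clusters ($k$) when clusters are told apart only by their small overlap. Each cluster has weight at least $p_0$ and an unknown density $e^{-V}$ on $\R^d$ with $I_d\preceq\nabla^2V\preceq\kappa I_d$. Distinct clusters are at Bhattacharyya distance at least $\beta$, and their means and covariances need not differ. For fixed $\kappa>1$ and $p_0\le1/2$, and for $\beta$ between a large constant and a small multiple of $d$, we prove that the minimax sample size is $d^{\Theta(\sqrt{d/\beta})}$. The upper bound is attained by a likelihood rule that is not computationally efficient. It rests on a dimension-free equivalence, on this class, between Kullback--Leibler divergence and a squared Hilbert distance. The same equivalence makes $k$ identifiable once $\beta$ exceeds a constant. The lower bound comes from a general inequality that limits the counting of clusters by the size of the class of cluster distributions. It applies to every estimator, including those built from similarity graphs.
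\end{abstract}
\maketitle

\section{Introduction}

Most clustering algorithms take the number of clusters $k$ as an input, and in applications this number usually has to be inferred from the data being clustered. The task is hardest when the observations have many coordinates and little is known about the shape of a cluster. A basic question about this setting is how much data the task requires.

Many criteria for choosing $k$ compare distances within and between groups. The silhouette \cite{rousseeuw}, the gap statistic \cite{gap} and the jump statistic \cite{jump} are of this kind. Bai and Chu \cite{baichu} replace distances by the within-cluster edge counts of a similarity graph, in the tradition of graph-based two-sample tests \cite{fr,hp}. They also adopt a very broad notion of a cluster: two observations belong together when they come from the same density, and clusters are compared through a divergence between densities. Their method is aimed at high dimensions. Its theory lets the sample size $n$ grow for fixed densities, and does not say how $n$ must depend on the dimension $d$.

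Other guarantees require more specific differences between clusters. For parametric mixtures, penalized likelihood is consistent \cite{keribin}, and the sample complexity of estimating the order of a separated Gaussian location mixture is studied in \cite{gn}. Log-concave mixtures can be clustered from polynomially many observations when their means are far apart \cite{am,ksv,dklp}. Identifiability of nonparametric mixtures under separation and regularity conditions is treated in \cite{aragam}. Boedihardjo and Xie \cite{bx} relate the separation of two log-concave measures, and the log-concavity of their mixture, to their means and covariances. These works do not give the sample size needed when small overlap is the only separation.

\subsection{Estimating $k$ from overlap alone}

Two difficulties arise. The first is that $k$ may not be defined. A Gaussian density is the average of its restrictions to two complementary half-spaces, and these are log-concave with no overlap at all. Some smoothness is therefore needed. Even with smoothness, it is not evident that a condition free of $d$ prevents one cluster from imitating two. The standard argument shows that a single cluster is concentrated and so cannot occupy two distant sets. It does not apply here, since small overlap is not an assumption about distance.

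The second difficulty is that $k$ is a single integer. Estimating a nonparametric density is expensive, but one may hope to count the densities in a mixture at a much smaller cost. Lower bounds for density estimation do not rule this out by themselves.

\subsection{Our Contribution}

We resolve both difficulties for clusters with densities $e^{-V}$ satisfying $I_d\preceq\nabla^2V\preceq\kappa I_d$ and with weights at least $p_0$. Let $\beta$ bound the Bhattacharyya distance between clusters from below, and fix $\kappa>1$ and $p_0\le1/2$. Our main result (Theorem \ref{th:main}) is that the minimax sample size $n^\star$ for estimating $k$ satisfies
\[
d^{\,c\sqrt{d/\beta}}\le n^\star\le d^{\,C\sqrt{d/\beta}}\qquad\text{whenever }\beta_0\le\beta\le cd,
\]
with constants depending only on $\kappa$ and $p_0$. In this range, a sample of polynomial size suffices exactly when $\beta$ is proportional to $d$. At a large constant separation the answer is $d^{\Theta(\sqrt d)}$.

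Two further theorems address the two difficulties. Theorem \ref{th:embed} shows that Kullback--Leibler divergence and Bhattacharyya distance are both equivalent to one squared Hilbert distance on this class, with constants depending only on $\kappa$. As a result, $k$ is identifiable from overlap alone, under a condition free of $d$. Theorem \ref{th:reduce} holds for arbitrary distributions. It shows that counting clusters drawn from $M$ candidates, all within divergence $D\ge1$ of a common center, takes at least of order $\sqrt{\log M}/D$ observations.

The proofs draw on several known ideas. The embedding is built from the heat-flow transport of Kim and Milman \cite{km}. Theorem \ref{th:reduce} adapts the pinning, or correlation rounding, argument of \cite{montanari,rt}. The likelihood is controlled by a square-root bound as in \cite{bc}. We also need covering and packing bounds for the class, which we prove as tools. Hermite truncation is used for related entropy bounds by Bizeul and Klartag \cite{bk}, and a subexponential bound for learning mixtures in Wasserstein distance appears in \cite{score}. Our packing starts from the spherical spin glass field \cite{cs}.

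Section \ref{sec:method} describes the model and the estimator. Section \ref{sec:theory} develops the theory and proves the main result. Section \ref{sec:dis} discusses graph-based statistics and the assumptions, and Section \ref{sec:con} concludes. The remaining proofs are in the Supplement, which follows Section \ref{sec:con}.

\section{Likelihood-based estimation of $k$}\label{sec:method}

\subsection{Problem setup}

Let $\gamma$ be the standard Gaussian density on $\R^d$. For densities $f$ and $g$, write
\[
\KL(f\|g)=\int f\log\frac fg,\qquad J(f\|g)=\int f\Big|\nabla\log\frac fg\Big|^2,\qquad \B(f,g)=-\log\int\sqrt{fg}.
\]
The last quantity is the Bhattacharyya distance.

\begin{definition}
For $\kappa\ge1$, the class $\F$ consists of the densities $e^{-V}$ on $\R^d$ for which $V(x)-|x|^2/2$ and $\kappa|x|^2/2-V(x)$ are convex. Equivalently, $\nabla V$ is Lipschitz and $I_d\preceq\nabla^2V\preceq\kappa I_d$ almost everywhere.
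\end{definition}

The class contains every Gaussian with covariance between $\kappa^{-1}I_d$ and $I_d$, and it places no restriction on means. We use the following standard properties of $f\in\F$; see \cite{bl,bgl}. The covariance of $f$ lies between $\kappa^{-1}I_d$ and $I_d$, by the Cram\'er--Rao and Brascamp--Lieb inequalities. The Poincar\'e inequality $\operatorname{Var}_f\phi\le E_f|\nabla\phi|^2$ holds, and so does the logarithmic Sobolev inequality $\KL(g\|f)\le J(g\|f)/2$. Every $1$-Lipschitz $\phi$ satisfies $\Pr_f(\phi\ge E_f\phi+t)\le e^{-t^2/2}$.

We observe $x_1,\dots,x_n$. The pairs $(x_i,L_i)$ are independent, the hidden label $L_i$ equals $j\in\{1,\dots,k^\star\}$ with probability $p_j$, and $x_i$ has density $f_j$ given $L_i=j$.

\begin{assumption}\label{as:1}
The densities $f_1,\dots,f_{k^\star}$ belong to $\F$, every weight satisfies $p_j\ge p_0$, and $\B(f_j,f_{j'})\ge\beta$ for $j\ne j'$.
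\end{assumption}

Thus $1\le k^\star\le\km:=\lfloor1/p_0\rfloor$, and a single cluster is allowed. The separation can also be expressed through the divergence $\mathcal D$ of \cite{baichu}. For two equally weighted clusters, $1-\mathcal D=\int2f_1f_2/(f_1+f_2)$. The Cauchy--Schwarz inequality and the comparison of harmonic and geometric means give
\begin{equation}\label{eq:D}
e^{-2\B(f_1,f_2)}\le1-\mathcal D\le e^{-\B(f_1,f_2)}.
\end{equation}

\begin{definition}
The sample complexity $n^\star(d,\beta)$ is the smallest $n$ for which some estimator equals $k^\star$ with probability at least $0.9$ under every model satisfying Assumption \ref{as:1}. The estimator may depend on $\kappa$, $p_0$ and $\beta$.
\end{definition}

\subsection{The estimator}

We search over a finite list of candidate densities. The list only has to approximate each cluster to within a fraction of the separation, which allows it to be much shorter when $\beta$ is large.

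\begin{lemma}\label{le:cover}
Let $d\ge2$ and $\kappa^2\le u\le d$. There is a finite set $\mathcal N_u\subset\F$ with
\[
\log|\mathcal N_u|\le d^{\,C_\kappa\sqrt{d/u}}
\]
such that every $f\in\F$ whose mean has norm at most $\sqrt{2d}$ satisfies $\KL(f\|g)\le u$ for some $g\in\mathcal N_u$. The constant $C_\kappa$ depends only on $\kappa$.
\end{lemma}

Supplement Section S2 contains the proof. Put
\[
\lambda=\frac{p_0\beta}{16\kappa^4},\qquad u=\frac\lambda{200},\qquad n_0=\Big\lceil\frac2{p_0}\log\frac{100}{p_0}\Big\rceil,\qquad n_1=n-n_0 .
\]
The last $n_0$ observations serve as a pilot sample. Let $\mathcal G$ consist of the translates of the members of $\mathcal N_u$ by the pilot observations. For $g_1,\dots,g_k\in\mathcal G$, with repetitions allowed, define
\[
\ell(g_1,\dots,g_k)=\frac1{n_1}\sum_{i=1}^{n_1}\log\max_{l\le k}g_l(x_i),\qquad \ell_k=\max_{g_1,\dots,g_k\in\mathcal G}\ell(g_1,\dots,g_k).
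\]
The sequence $\ell_k$ is nondecreasing. We select the first $k$ after which it has little left to gain:
\begin{equation}\label{eq:khat}
\hat k=\min\{k\ge1:\ \ell_k\ge\ell_{\km}-\lambda\}.
\end{equation}
This is an elbow rule in which a log-likelihood takes the place of the within-cluster dispersion.

\section{Minimax selection of $k$}\label{sec:theory}

\subsection{Geometry of the cluster densities}

For general densities, $\B$ satisfies no triangle inequality. Two disjointly supported densities are both within $(\log2)/2$ of their average. The next theorem shows that this cannot happen inside $\F$.

\begin{theorem}\label{th:embed}
There are a Hilbert space $\mathcal H$ containing $\R^d$ and a map $f\mapsto\Phi_f$ from $\F$ to $\mathcal H$ such that, with $\rho(f,g)=\|\Phi_f-\Phi_g\|$,
\[
\frac{\rho(f,g)^2}{2\kappa^2}\le\KL(f\|g)\le\kappa^2\rho(f,g)^2,\qquad
\frac{\rho(f,g)^2}{8\kappa^2}\le\B(f,g)\le\frac{\kappa^2\rho(f,g)^2}2 .
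\]
If $f$ has mean $\mu$, then $\|\Phi_f-\mu\|\le\kappa\sqrt d$.
\end{theorem}

The map is constructed in Supplement Section S1.

\begin{corollary}[Identifiability]\label{co:ident}
Suppose Assumption \ref{as:1} holds, and let $g_1,\dots,g_k\in\F$ with $k<k^\star$. Then
\begin{equation}\label{eq:miss}
\sum_{j=1}^{k^\star}\min_l\B(f_j,g_l)\ge\frac\beta{8\kappa^4},\qquad
\max_j\min_l\B(f_j,g_l)\ge\frac\beta{16\kappa^4}.
\end{equation}
If $\beta\ge16\kappa^4\log(2/p_0^2)$, every mixture of $g_1,\dots,g_k$ is at total variation distance at least $p_0/2$ from $\sum_jp_jf_j$. In particular, $k^\star$ is then determined by the distribution of the data.
\end{corollary}

\begin{proof}
Two clusters $f_j$ and $f_{j'}$ have the same $\B$-nearest candidate $g_l$. By Theorem \ref{th:embed},
\[
\beta\le\kappa^2\{\rho(f_j,g_l)^2+\rho(f_{j'},g_l)^2\}\le8\kappa^4\{\B(f_j,g_l)+\B(f_{j'},g_l)\},
\]
which gives (\ref{eq:miss}). Now let $j$ attain the maximum in (\ref{eq:miss}), let $q$ be a mixture of the $g_l$, and put $A=\{f_j>q\}$. Then
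\[
f_j(A^c)+q(A)=\int\min(f_j,q)\le\sum_l\int\sqrt{f_jg_l}\le p_0^{-1}e^{-\beta/(16\kappa^4)}\le p_0/2.
\]
Hence $p_0f_j(A)-q(A)\ge p_0/2$.
\end{proof}

\subsection{Indistinguishable mixtures}

The following result assumes nothing about the form of the cluster distributions or the sample space.

\begin{theorem}\label{th:reduce}
Let $f_1,\dots,f_M$ and $q$ be probability distributions with $\KL(f_\theta\|q)\le D$ for all $\theta$, where $D\ge1$. Let $\delta\in(0,1)$, $\km\ge2$ and $n\ge1$ satisfy
\[
\log M\ge2\km^2n^2D^2/\delta^3.
\]
Then there is a law $\mathbb Q$ for $n$ observations with the following property. For every $k\le\km$ there is a random tuple $(\theta_1,\dots,\theta_k)$ of distinct indices such that, when $n$ observations are drawn from $k^{-1}\sum_jf_{\theta_j}$, the joint law of observations and labels is within total variation distance $\delta$ of $\mathbb Q\otimes\mathrm{Unif}(\{1,\dots,k\}^n)$.
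\end{theorem}

The proof is in Supplement Section S3. Drawing the clusters independently from the uniform prior would not work in general, because observations from one cluster could reveal their common origin. We draw them from a posterior distribution. It is conditioned on enough auxiliary data to make further observations nearly independent, but on too little to identify an index.

The power of $n$ in the theorem cannot be lowered. Take $e^{cd}$ Gaussians $N(\mu,I_d)$ whose means are unit vectors at mutual distance at least $1$, so that $D=1$ is admissible. An equal mixture of two of them has $|Ex_1|^2\le3/4$. The average of $\langle x_i,x_{i'}\rangle$ over $i\ne i'$ has variance $O(d/n^2+1/n)$, so it tells one cluster from two with $n=O(\sqrt d)$.

To apply Theorem \ref{th:reduce}, we need many members of $\F$ with small overlap.

\begin{lemma}\label{le:pack}
For $\kappa>1$ there are $c_\kappa\in(0,1/64]$ and $d_\kappa$ with the following property. If $d\ge d_\kappa$ and $m$ is even with $16\le m\le\sqrt d/8$, then $\F$ contains $M$ densities $f_\theta$, symmetric about the origin, with
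\[
\log M\ge c_\kappa d^{m/2},\qquad\KL(f_\theta\|\gamma)\le d,\qquad\B(f_\theta,f_{\theta'})\ge c_\kappa d/m^2\quad(\theta\ne\theta').
\]
\end{lemma}

Supplement Section S4 gives the construction.

\subsection{Main result}

\begin{theorem}\label{th:main}
Fix $\kappa>1$ and $p_0\in(0,1/2]$. There are positive constants $\beta_0$, $c$ and $C$, depending only on $\kappa$ and $p_0$, such that the following statements hold.
\begin{enumerate}
\item[(i)] If $\beta_0\le\beta\le d$ and $n\ge d^{C\sqrt{d/\beta}}$, the estimator (\ref{eq:khat}) satisfies $\Pr(\hat k=k^\star)\ge0.9$ under Assumption \ref{as:1}.
\item[(ii)] Let $1\le\beta\le cd$ and $n\le d^{c\sqrt{d/\beta}}$. There is a law $\mathbb Q$ and, for each $k\le\km$, a prior on models with $k$ equally weighted, centered clusters satisfying Assumption \ref{as:1}, under which the law of observations and labels is within total variation distance $1/d$ of $\mathbb Q\otimes\mathrm{Unif}(\{1,\dots,k\}^n)$. Consequently, every estimator is correct with probability at most $1/\km+1/d$ under some model satisfying Assumption \ref{as:1}.
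\end{enumerate}
In particular, $\log n^\star(d,\beta)\asymp\sqrt{d/\beta}\,\log d$ for $\beta_0\le\beta\le cd$.
\end{theorem}

\begin{proof}
(i) Choose $\beta_0$ so that $\lambda\ge\max(200\kappa^2,16\log\km)$. Lemma \ref{le:cover} then applies, and for large $C$ we have
\begin{equation}\label{eq:n1}
n_1\ge\max\Big\{\log\big(100\km|\mathcal G|^{\km}\big),\ \frac8{p_0}\log\frac{100}{p_0}\Big\}.
\end{equation}

An observation from $f_j$ is within $\sqrt{2d}$ of the mean of $f_j$ with probability at least $1/2$. So, with probability at least $1-\km e^{-n_0p_0/2}\ge0.99$, every cluster mean is within $\sqrt{2d}$ of a pilot observation. Condition on such a pilot sample. Then there are $g_j^\star\in\mathcal G$ with $\KL(f_j\|g_j^\star)\le u$. Define
\[
\ell^\star=\frac1{n_1}\sum_{i\le n_1}\log f_{L_i}(x_i).
\]
The positive part of $\log(f_j/g_j^\star)$ has $f_j$-expectation at most $u+1\le\lambda/100$, since the negative part has expectation at most $1$. By Markov's inequality, with probability at least $0.96$,
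\begin{equation}\label{eq:low}
\ell_{k^\star}\ge\ell^\star-\lambda/4.
\end{equation}

Let $\hat p_j$ be the proportion of $i\le n_1$ with $L_i=j$. By (\ref{eq:n1}) and the Chernoff bound, $\min_j\hat p_j\ge p_0/2$ with probability at least $0.99$. For a fixed tuple $g=(g_1,\dots,g_k)$, the inequality $\sqrt{\max_lg_l}\le\sum_l\sqrt{g_l}$ gives
\[
E\Big[e^{n_1\{\ell(g)-\ell^\star\}/2}\,\Big|\,L_1,\dots,L_{n_1}\Big]\le k^{n_1}\exp\Big\{-n_1\sum_j\hat p_j\min_l\B(f_j,g_l)\Big\}.
\]
There are at most $\km|\mathcal G|^{\km}$ tuples. We apply Markov's inequality to each, and use (\ref{eq:n1}) and $2\log\km+2\le\lambda/4$. With probability at least $0.99$, every tuple satisfies
\begin{equation}\label{eq:up}
\ell(g)\le\ell^\star+\lambda/4-2\sum_j\hat p_j\min_l\B(f_j,g_l).
\end{equation}

All these events hold together with probability at least $0.9$. By (\ref{eq:low}) and (\ref{eq:up}), $\ell_{k^\star}\ge\ell_{\km}-\lambda/2$, so $\hat k\le k^\star$. If $k<k^\star$, then (\ref{eq:miss}) shows that the term subtracted in (\ref{eq:up}) is at least $p_0\beta/(8\kappa^4)=2\lambda$. Therefore
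\[
\ell_k\le\ell^\star-7\lambda/4\le\ell_{\km}-3\lambda/2,
\]
and $\hat k=k^\star$.

(ii) Let $m$ be the largest even integer not exceeding $\sqrt{c_\kappa d/\beta}$. Then $m\le\sqrt d/8$. If $c$ is small, then $m\ge16$ and $c\sqrt{d/\beta}\le m/16$, and $d\ge1/c$ is as large as we wish. Lemma \ref{le:pack} provides $M$ densities at mutual distance at least $\beta$. Since $n^2d^5\le d^{m/8+5}\le d^{m/2-1}$, Theorem \ref{th:reduce} applies with $D=d$ and $\delta=1/d$. For any estimator, some $k\le\km$ is returned with $\mathbb Q$-probability at most $1/\km$. The prior for that $k$ gives the last assertion.
\end{proof}

The theorem also yields the smallest separation that a given sample can resolve. Put $\beta^\star(n,d)=\inf\{\beta:n^\star(d,\beta)\le n\}$.

\begin{corollary}\label{co:sep}
Fix $\kappa>1$ and $p_0\in(0,1/2]$. For all sufficiently large $d$ and all $n\ge n_0$,
\[
\beta^\star(n,d)\asymp\max\Big\{1,\ d\Big(\frac{\log d}{\log(nd)}\Big)^2\Big\},
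\]
with constants depending only on $\kappa$ and $p_0$.
\end{corollary}

\begin{proof}
Write $b=d\{\log d/\log(nd)\}^2$, and assume $c\le1\le C$. If $c^2b\ge1$, Theorem \ref{th:main}(ii) applies with $\beta=c^2b$, so $\beta^\star\ge c^2b$. Example 2 in Section \ref{sec:ass} shows that $\beta^\star\ge(\kappa-1)/(2\kappa)$ in all cases. This proves the lower bound.

If $n\ge d^C$, apply Theorem \ref{th:main}(i) with $\beta=\max\{\beta_0,d(C\log d/\log n)^2\}$. If $n<d^C$, then $b\asymp d$, and we take $\beta=72\kappa^4d$. By Theorem \ref{th:embed}, the cluster means are then at mutual distance at least $\sqrt{2\beta}/\kappa-2\kappa\sqrt d\ge10\sqrt d$. With probability at least $0.99-n_0e^{-d/2}$, the first $n_0$ observations represent every cluster and lie within $2\sqrt d$ of their cluster means. Joining those at distance at most $4\sqrt d$ gives a graph with exactly $k^\star$ connected components.
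\end{proof}

\section{Discussion}\label{sec:dis}

\subsection{Consequences for graph-based statistics}

Consider the priors of Theorem \ref{th:main}(ii). The law $\mathbb Q\otimes\mathrm{Unif}(\{1,\dots,k\}^n)$ is unchanged when the labels are randomly permuted. So the data with their true labels and the data with permuted labels have laws within total variation distance $2/d$. This holds for any function of data and labels. In particular, for every similarity graph computed from the observations, the within-cluster edge counts at the true assignment follow their permutation null distribution up to an error $2/d$.

By (\ref{eq:D}), two such clusters have divergence $\mathcal D\ge1-e^{-\beta}$, close to its maximum when $\beta$ is large. The large-sample limits of the edge counts used in \cite{hp,baichu} thus need not become informative before $n$ exceeds $d^{c\sqrt{d/\beta}}$. No choice of graph or of similarity measure, fixed in advance or learned from the sample, avoids this.

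Corollary \ref{co:sep} also has a positive reading. For $n_0\le n\le d$ the critical separation is of order $d$, and the proof attains this order with a simple similarity graph. Since $\B$ is additive over independent coordinates, $\beta\asymp d$ is the situation in which a fixed fraction of the coordinates differ by a fixed amount. With so few observations, a method can improve on this order only by assuming more about the clusters.

\subsection{Examining the assumptions}\label{sec:ass}

\noindent\textbf{Example 1:} The upper bound on $\nabla^2V$ cannot be dropped. The restrictions of $\gamma$ to two complementary half-spaces satisfy the lower bound, with $V=+\infty$ allowed. They have $\B=\infty$, and their average is $\gamma$.

\smallskip
\noindent\textbf{Example 2:} Some minimal separation is needed. Let $f_\pm=N(\pm\mu,\kappa^{-1}I_d)$ with $|\mu|^2=(\kappa-1)/\kappa^2$. Up to a constant, their average has potential $\kappa|x|^2/2-\log\cosh(\kappa\langle\mu,x\rangle)$, whose Hessian lies between $I_d$ and $\kappa I_d$. So the average is itself a member of $\F$, while $\B(f_+,f_-)=(\kappa-1)/(2\kappa)$.

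\smallskip
The lower bound in Theorem \ref{th:main} holds for every fixed $\kappa>1$, however close to $1$. At $\kappa=1$ the class is the Gaussian location family. Any fixed tolerance on the curvature of this parametric model therefore raises the cost of counting to $d^{\Theta(\sqrt d)}$ at a large constant separation.

\section{Conclusion}\label{sec:con}

For smooth, strongly log-concave clusters with weights bounded below, small overlap makes the number of clusters identifiable in every dimension. For Bhattacharyya separation $\beta$ between a large constant and a small multiple of $d$, estimating that number takes $d^{\Theta(\sqrt{d/\beta})}$ observations. The constants in the upper and lower exponents are not matched. Our estimator requires the curvature bounds and $p_0$, and it searches a list far too long for practical use. A natural next question is whether the same sample size can be attained in time polynomial in $n$, for example by a similarity graph built on a learned metric.

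\section*{Supplement}

Norms of matrices and tensors are Hilbert--Schmidt norms unless marked otherwise.

\subsection*{S1. Proof of Theorem \ref{th:embed}}

\emph{The flow.} Let $f\in\F$ have mean $\mu$, and let $X\sim f$ and $\xi\sim\gamma$ be independent. For $0\le r<1$, let $f^r$ be the density of $Y_r=rX+\sqrt{1-r^2}\,\xi$, and put
\[
v_r(y)=\frac{E(X\mid Y_r=y)-ry}{1-r^2}.
\]
We have $v_r(Y_r)=E(\partial_rY_r\mid Y_r)$. This fact and differentiation of the Gaussian convolution give
\begin{equation}\label{eq:flow}
\partial_rf^r=-\operatorname{div}(f^rv_r),\qquad\nabla\log(f^r/\gamma)=rv_r,\qquad Ev_r(Y_r)=\mu.
\end{equation}
With $s=r^2/(1-r^2)$, the conditional law of $X$ given $Y_r$ has a potential with Hessian between $(1+s)I_d$ and $(\kappa+s)I_d$. Its covariance $\Sigma$ therefore lies between $(\kappa+s)^{-1}I_d$ and $(1+s)^{-1}I_d$. Since $\nabla v_r=r(1-r^2)^{-2}\Sigma-r(1-r^2)^{-1}I_d$, we obtain
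\begin{equation}\label{eq:jac}
-(\kappa-1)rI_d\preceq\nabla v_r\preceq0.
\end{equation}
In particular $f^r\in\F$. Higher spatial derivatives of $v_r$ are multiples of cumulants of the conditional law. They are bounded, locally uniformly in $r<1$. Together with the Gaussian tails of $f^r$, this justifies the differentiations and integrations by parts below.

Let $T_r$ solve $\partial_rT_r=v_r(T_r)$ with $T_0(z)=z$. By (\ref{eq:flow}), $T_r$ maps $\gamma$ to $f^r$, and by (\ref{eq:jac}) it is $1$-Lipschitz. Define
\[
\mathcal H=L^2\big([0,1)\times\R^d,\ dr\otimes\gamma;\ \R^d\big),\qquad\Phi_f(r,z)=v_r(T_r(z)).
\]
We identify $\R^d$ with the constant functions. The Poincar\'e inequality for $f^r$ gives $\|\Phi_f-\mu\|\le(\kappa-1)\sqrt d$. Translating $f$ by $a$ adds $ra$ to $T_r$ and $a$ to $\Phi_f$.

\emph{Comparison with $\KL$.} For $f,g\in\F$ define
\[
A_r=\|v_r^f-v_r^g\|_{L^2(f^r)},\quad S_r=\|\Phi_f(r,\cdot)-\Phi_g(r,\cdot)\|_{L^2(\gamma)},\quad w_r=\|T_r^f-T_r^g\|_{L^2(\gamma)}.
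\]
These functions of $r$ are bounded, and $\rho(f,g)=\|S\|_2$, where $\|\cdot\|_2$ is the norm of $L^2[0,1)$. Let $K(r)=\KL(f^r\|g^r)$. By (\ref{eq:flow}) and the logarithmic Sobolev inequality,
\[
K'(r)=\int\Big\langle\nabla\log\frac{f^r}{g^r},\,v_r^f-v_r^g\Big\rangle f^r=rA_r^2,\qquad K(r)\le\frac{r^2A_r^2}2.
\]
Data processing and lower semicontinuity give $K(r)\to\KL(f\|g)$ as $r\to1$. Hence $\KL(f\|g)=\int_0^1rA_r^2\,dr\le\|A\|_2^2$. In the other direction,
\[
\|A\|_2^2=\int_0^1\frac{K'(r)}r\,dr=\KL(f\|g)+\int_0^1\frac{K(r)}{r^2}\,dr\le\KL(f\|g)+\frac{\|A\|_2^2}2.
\]
Thus $\KL(f\|g)\le\|A\|_2^2\le2\KL(f\|g)$.

Since $T_r^f$ maps $\gamma$ to $f^r$, (\ref{eq:jac}) implies $|A_r-S_r|\le(\kappa-1)w_r$. The definition of $\Phi$ gives $w_r\le\int_0^rS_t\,dt\le\|S\|_2$. Because $\nabla v_r^g\preceq0$, we also have
\[
\partial_r|T_r^f-T_r^g|\le|v_r^f(T_r^f)-v_r^g(T_r^f)|,
\]
so that $w_r\le\|A\|_2$. It follows that $\|A\|_2\le\kappa\|S\|_2$ and $\|S\|_2\le\kappa\|A\|_2$. This proves the first pair of inequalities.

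\emph{Comparison with $\B$.} Jensen's inequality gives $\B(f,g)\le\KL(f\|g)/2$, which yields the upper bound. For the lower bound, the density $h=e^{\B(f,g)}\sqrt{fg}$ belongs to $\F$ and satisfies $\KL(h\|f)+\KL(h\|g)=2\B(f,g)$. Therefore
\[
\rho(f,g)^2\le2\rho(h,f)^2+2\rho(h,g)^2\le8\kappa^2\B(f,g).\qquad\qed
\]

\subsection*{S2. Proof of Lemma \ref{le:cover}}

We first show that, for $f\in\F$,
\begin{equation}\label{eq:smooth}
\|\nabla_z^2\Phi_f\|\le\kappa^2\sqrt d,\qquad\|\partial_r\Phi_f\|\le3\kappa^2d,
\end{equation}
where the norms are in $L^2(dr\otimes\gamma)$. A translation does not affect either side, so assume $\mu=0$.

Put $r=e^{-t}$, $U=-\log(f^r/\gamma)$ and $H=\nabla^2U=-r\nabla v_r$. Then $0\preceq H\preceq(\kappa-1)e^{-2t}I_d$. The ratio $f^r/\gamma$ evolves under the Ornstein--Uhlenbeck generator $\Delta-x\cdot\nabla$, so
\begin{align}
\partial_tU&=\Delta U-x\cdot\nabla U-|\nabla U|^2,\label{eq:U}\\
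\partial_tH&=\Delta H-(x+2\nabla U)\cdot\nabla H-2H-2H^2.\notag
\end{align}
Let $E$ denote integration against $f^r$. For a function $\phi(t,x)$ we have $\frac d{dt}E\phi=E(\partial_t\phi+\Delta\phi-x\cdot\nabla\phi)$ and $E\{\Delta\phi-(x+\nabla U)\cdot\nabla\phi\}=0$. Taking $\phi=\|H\|^2$ gives
\[
\frac d{dt}E\|H\|^2=-2E\|\nabla H\|^2-4E\|H\|^2-4E\tr H^3.
\]
The last term is nonpositive. Multiplying by $e^{4t}$ and integrating, we find
\begin{equation}\label{eq:energy}
\int_0^1r^{-3}E\|\nabla^2v_r\|^2\,dr=\int_0^\infty e^{4t}E\|\nabla H\|^2\,dt\le\frac{(\kappa-1)^2d}2.
\end{equation}

Differentiating the flow equation twice in $z$ gives
\[
\nabla_z^2\Phi_f=\partial_r\nabla^2T_r=(\nabla v_r)(T_r)\,\nabla^2T_r+(\nabla^2v_r)(T_r)[\nabla T_r,\nabla T_r].
\]
Since $\nabla v_r\preceq0$ and $\|\nabla T_r\|_{\rm op}\le1$, we have $\partial_r\|\nabla^2T_r\|\le\|(\nabla^2v_r)(T_r)\|$. By (\ref{eq:energy}), $\|\nabla^2T_r\|_{L^2(\gamma)}\le(\kappa-1)\sqrt d$. Substituting this in the last display proves the first bound in (\ref{eq:smooth}).

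Taking the gradient of (\ref{eq:U}) and using $\nabla U=-rv_r$, we obtain
\[
\partial_r\Phi_f=\big\{-r^{-1}\Delta v_r+r^{-1}(\nabla v_r)x-(\nabla v_r)v_r\big\}\circ T_r.
\]
By (\ref{eq:jac}), (\ref{eq:energy}) and $|\Delta v_r|\le\sqrt d\,\|\nabla^2v_r\|$, the three terms have norms at most $\kappa d$, $\kappa\sqrt d$ and $\kappa^2\sqrt d$. This proves the second bound.

Now put $\epsilon=\sqrt u/\kappa\in[1,\sqrt d]$, $m=\lceil8\kappa^2\sqrt d/\epsilon\rceil$ and $N=\lceil12\kappa^2d/\epsilon\rceil$. Let $\mathcal V\subset\mathcal H$ consist of the functions that are polynomials of degree at most $m$ in $z$ and are constant in $r$ on each of $N$ equal intervals. Then $\dim\mathcal V\le Nd(d+1)^m$. If $\phi=\sum_j\phi_j$ is the Hermite expansion by degree, then $\|\nabla^2\phi\|^2=\sum_jj(j-1)\|\phi_j\|^2$. Truncating this expansion and averaging over the intervals, we get from (\ref{eq:smooth}) that
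\[
\operatorname{dist}(\Phi_f,\mathcal V)\le\kappa^2\sqrt d/m+3\kappa^2d/N\le3\epsilon/8.
\]

Consider any $\epsilon$-separated set, in the metric $\rho$, of members of $\F$ with $|\mu|\le\sqrt{2d}$. The projections of their images onto $\mathcal V$ are $\epsilon/4$-separated and have norm at most $(\kappa+2)\sqrt d$. By comparing volumes, the logarithm of the size of the set is at most
\[
Nd(d+1)^m\log\{1+8(\kappa+2)\sqrt d\}\le d^{\,C_\kappa\sqrt{d/u}}.
\]
Let $\mathcal N_u$ be a maximal such set. It is an $\epsilon$-net, and $\KL\le\kappa^2\rho^2$ completes the proof.\qed

\subsection*{S3. Proof of Theorem \ref{th:reduce}}

Let $\theta$ be uniform on $\{1,\dots,M\}$. Given $\theta$, let $y_1,y_2,\dots$ be independent draws from $f_\theta$. Write $\pi_s$ for the posterior of $\theta$ given $y_1,\dots,y_s$, and put
\[
\bar f_s=\sum_\theta\pi_s(\theta)f_\theta,\qquad a_s=E\,\KL(f_\theta\|\bar f_s).
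\]
For any distribution $h$ determined by $y_1,\dots,y_s$,
\[
E\,\KL(f_\theta\|h)=a_s+E\,\KL(\bar f_s\|h).
\]
Taking $h=q$ shows that $0\le a_s\le D$. The same identity at time $s+i$, with $h=\bar f_s$, shows that $E\,\KL(\bar f_{s+i}\|\bar f_s)=a_s-a_{s+i}$. In particular, $a_s$ is nonincreasing. By the chain rule,
\[
\Gamma_s(n):=E\,\KL\Big(\sum_\theta\pi_s(\theta)f_\theta^{\otimes n}\,\Big\|\,\bar f_s^{\otimes n}\Big)=\sum_{i=0}^{n-1}(a_s-a_{s+i}).
\]
Let $S=\lceil n^2D/\delta^2\rceil$. The sum $\sum_{s<S}(a_s-a_{s+i})$ telescopes and is at most $iD$. So there is a deterministic $s<S$ with
\[
\Gamma_s(n)\le n^2D/(2S)\le\delta^2/2.
\]
Fix this $s$ and put $\mathbb Q=E\,\bar f_s^{\otimes n}$.

Given $y_1,\dots,y_s$, draw $\theta_1,\dots,\theta_k$ independently from $\pi_s$. Draw independent uniform labels $L_i$, and draw $x_i$ from $f_{\theta_{L_i}}$. Conditionally on $y_1,\dots,y_s$ and on the labels, the $k$ groups of observations are independent. If the groups have sizes $n_j$, the expected divergence of the conditional law of $(x_1,\dots,x_n)$ from $\bar f_s^{\otimes n}$ is therefore $\sum_j\Gamma_s(n_j)$. This is at most $\Gamma_s(n)$, because $a_s-a_{s+i}$ is nondecreasing in $i$. By convexity of $\KL$ and Pinsker's inequality, the law of observations and labels is within $\delta/2$ of $\mathbb Q\otimes\mathrm{Unif}(\{1,\dots,k\}^n)$.

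It remains to make the indices distinct. The triple $(\theta_1,(y_1,\dots,y_s),\theta_2)$ has the law of a uniform index, a sample of size $s$ from it, and a randomized estimate based on that sample. The mutual information between index and sample is at most $sD$. Fano's inequality gives
\[
\Pr(\theta_1=\theta_2)\le\frac{sD+\log2}{\log M}\le\frac{2n^2D^2}{\delta^2\log M}\le\frac\delta{\km^2}.
\]
Hence the indices are distinct with probability at least $1-\delta/2$. Conditioning on this event changes the law by at most $\delta/2$.\qed

\subsection*{S4. Proof of Lemma \ref{le:pack}}

In this section $C$, $C_1$ and $c$ are absolute constants, and $d$ is large in terms of $\kappa$. Put
\[
\eta=\min\{(\kappa-1)/2,\,1/4\},\qquad h=\sqrt{d/m},\qquad\Omega=\{x:\sqrt d/2\le|x|\le2\sqrt d\}.
\]
Write $\hat x=x/|x|$, with $\hat0$ an arbitrary unit vector. Let $W\in(\R^d)^{\otimes m}$ have independent standard normal entries, and define
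\[
\Psi(x)=\hat x^{\otimes m},\qquad F(x)=\langle W,\Psi(x)\rangle.
\]
The field $F$ is even and has covariance $\varrho(x,y)^m$, where $\varrho(x,y)=\langle\hat x,\hat y\rangle$. We will perturb a Gaussian potential by a multiple of $F$, after modifying $F$ on the rare set where it curves too much.

\emph{Step 1: a Taylor bound at typical points.} We claim that for each $x\in\Omega$, with probability at least $1-Ce^{-d}$,
\begin{equation}\label{eq:taylor}
|F(z)-F(x)-\langle\nabla F(x),z-x\rangle|\le C_1\frac m{\sqrt d}|z-x|^2\qquad\text{for all }z\in\R^d.
\end{equation}
We may take $C_1\ge1$.

Bernoulli's inequality gives $\|\Psi(z)-\Psi(z')\|\le\sqrt m\,|\hat z-\hat z'|$. Also, for $|z|\ge\sqrt d/4$, $j\le3$ and unit vectors $e_1,\dots,e_j$,
\[
\|\partial_{e_1}\cdots\partial_{e_j}\Psi(z)\|\le Ch^{-j}.
\]
Indeed, the squared norm is a derivative of order $2j$ of $\varrho(z,z')^m$ at $z'=z$. At that point $\varrho=1$, its first derivatives vanish, and its directional derivatives of order $i$ are $O(|z|^{-i})$. Each nonzero term in the chain rule therefore contains at most $j$ derivatives of $\varrho$, and is $O(m^j|z|^{-2j})$.

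We use the following consequence of the Sudakov--Fernique inequality and Gaussian concentration \cite{vershynin}. Let $\Xi$ be $\Lambda$-Lipschitz and bounded in norm by $\Lambda$ on a subset of the ball of radius $2$ in $\R^{2d}$. Then, for $t\ge d$,
\begin{equation}\label{eq:gp}
\Pr\big(\sup|\langle W,\Xi\rangle|>C\Lambda\sqrt t\big)\le2e^{-t}.
\end{equation}

First apply (\ref{eq:gp}) to $\partial_e\partial_e\Psi(z)$, indexed by $((z-x)/h,e)$ with $|z-x|\le h$ and $|e|=1$. Here $h\le\sqrt d/4$, and we take $\Lambda=Ch^{-2}$ and $t=d$. This bounds $\|\nabla^2F(z)\|_{\rm op}$ by $C\sqrt d/h^2=Cm/\sqrt d$, and gives (\ref{eq:taylor}) for $|z-x|\le h$.

Next apply it to $\partial_e\Psi(x)$, indexed by $e$. This gives $|\nabla F(x)|\le C\sqrt d/h$. So the linear term in (\ref{eq:taylor}) is at most $C\sqrt d\,|z-x|^2/h^2$ when $|z-x|>h$.

Finally, let $i\ge1$ and $2^{i-1}h<|z-x|\le2^ih$. Then $|\hat z-\hat x|\le2|z-x|/|x|\le2^{i+2}/\sqrt m$. Apply (\ref{eq:gp}) to $\Psi(z)-\Psi(x)$, indexed by $2^{-i-2}\sqrt m(\hat z-\hat x)$, with $\Lambda=2^{i+2}$ and $t=id$. We obtain
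\[
|F(z)-F(x)|\le C2^i\sqrt{id}\le C\sqrt d\,|z-x|^2/h^2.
\]
The failure probabilities sum to at most $Ce^{-d}$, which proves the claim.

\emph{Step 2: the densities.} Let $\Omega_W$ be the set of $x\in\Omega$ at which (\ref{eq:taylor}) holds. It is symmetric about the origin. On $\Omega$ we have $E|\nabla F(x)|^2=m(d-1)/|x|^2\le4m$. By the Cauchy--Schwarz and Markov inequalities, with probability at least $1/2$,
\begin{equation}\label{eq:adm}
\int_{\Omega\setminus\Omega_W}(1+|\nabla F|^2)\,\gamma\le Cme^{-d/2}.
\end{equation}
Call $W$ admissible if (\ref{eq:adm}) holds.

We use Le Gruyer's extension theorem \cite{legruyer} in the following form. Suppose that affine functions $P_x$, indexed by the points $x$ of a subset of $\R^d$, satisfy
\[
|P_x(z)-P_y(z)|\le\tfrac\eta2\big(|z-x|^2+|z-y|^2\big)\qquad\text{for all }x,\,y\text{ and all }z\in\R^d.
\]
Then there is a function on $\R^d$ with $\eta$-Lipschitz gradient whose first-order Taylor polynomial at each such $x$ is $P_x$.

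Put $a=\eta\sqrt d/(2C_1m)$. By (\ref{eq:taylor}), the Taylor polynomials of $aF$ at the points of $\Omega_W$ satisfy this condition. We obtain a function $F_W$ with $\eta$-Lipschitz gradient such that $\nabla F_W=a\nabla F$ on $\Omega_W$. Averaging $F_W(x)$ and $F_W(-x)$, we may assume that $F_W$ is even. Define
\[
f_W(x)\propto\exp\{-(1+\eta)|x|^2/2-F_W(x)\}.
\]
The potential is even, with Hessian between $I_d$ and $(1+2\eta)I_d$. Hence $f_W\in\F$ and
\begin{equation}\label{eq:dom}
f_W\le(1+2\eta)^{d/2}\gamma\le e^{d/4}\gamma.
\end{equation}
In particular $\KL(f_W\|\gamma)\le d$. Under $f_W$ we have $2d/3\le E|X|^2\le d$ and $\operatorname{Var}|X|\le1$, so $f_W(\Omega)\ge1/2$.

\emph{Step 3: separation in Fisher information.} Fix one such density $g=f_{W'}$. We view $\nabla F$ as a centered Gaussian vector in $L^2(\Omega,g;\R^d)$, with covariance eigenvalues $\lambda_i$. Their sum is
\[
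\tau=\int_\Omega\frac{m(d-1)}{|x|^2}\,g\ge\frac m{10}.
\]
The covariance kernel is
\[
m\varrho^{m-1}\nabla_x\nabla_y\varrho+m(m-1)\varrho^{m-2}\nabla_x\varrho\otimes\nabla_y\varrho .
\]
On $\Omega\times\Omega$ we have $\|\nabla_x\nabla_y\varrho\|\le4/\sqrt d$ and $|\nabla_x\varrho|,|\nabla_y\varrho|\le2/\sqrt d$. So the kernel has norm at most $8m|\varrho|^{m-2}/\sqrt d$.

For $Y\sim g$, the variable $\langle\hat x,Y\rangle$ is centered and $1$-Lipschitz in $Y$. Its moment of order $2j$ is thus at most $2(2j)^j$. Since $|\varrho(x,y)|\le2|\langle\hat x,y\rangle|/\sqrt d$ on $\Omega\times\Omega$, and $m\le\sqrt d/8$,
\[
\sum_i\lambda_i^2\le\frac{128m^2}d\Big(\frac{8m}d\Big)^{m-2}\le128m^2d^{-m/2}.
\]
By Anderson's inequality \cite{anderson}, shifting the center of a ball does not increase its centered Gaussian probability. For independent standard normal $\zeta_i$, Lemma 1 of \cite{lm} gives $\Pr(\sum\lambda_i\zeta_i^2\le\tau/2)\le\exp\{-\tau^2/(16\sum\lambda_i^2)\}$. Hence, outside an event of probability at most $\exp(-cd^{m/2})$,
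\begin{equation}\label{eq:far}
\int_\Omega|a\nabla F-\nabla F_{W'}|^2g\ge\frac{a^2m}{20}=\frac{\eta^2d}{80C_1^2m}.
\end{equation}
Suppose that $W$ is admissible. We have $a\le\sqrt d$, and $|\nabla F_{W'}|\le2\eta\sqrt d$ on $\Omega$. By (\ref{eq:adm}) and (\ref{eq:dom}), the part of this integral over $\Omega\setminus\Omega_W$ is at most $Cdme^{-d/4}$. On $\Omega_W$ the integrand is $|\nabla\log(g/f_W)|^2g$. So (\ref{eq:far}) implies
\[
J(g\|f_W)\ge c_1d/m,\qquad c_1=\eta^2/(160C_1^2).
\]

Now choose admissible tensors one at a time, each outside the exceptional events of those chosen before. This can be continued until $M\ge\frac12\exp(cd^{m/2})$ have been chosen. Every pair of the resulting densities satisfies $J\ge c_1d/m$ in one of its two orders.

\emph{Step 4: from Fisher information to overlap.} Let $f,g\in\F$, $w=\log(f/g)$ and $0<t\le1/(2\kappa)$. The map $x\mapsto x+t\nabla w(x)$ is a bi-Lipschitz bijection of $\R^d$. A change of variables and Jensen's inequality give
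\[
0\ge E_g\log\frac{f(x+t\nabla w)\det(I_d+t\nabla^2w)}{g(x)}.
\]
We bound the two factors using
\begin{align*}
\log f(x+t\nabla w)&\ge\log f(x)+t\langle\nabla\log f,\nabla w\rangle-\kappa t^2|\nabla w|^2/2,\\
\log\det(I_d+t\nabla^2w)&\ge t\Delta w-t^2\kappa^2d.
\end{align*}
Since $E_g\Delta w=-E_g\langle\nabla\log g,\nabla w\rangle$, it follows that
\[
\KL(g\|f)\ge\tfrac34tJ(g\|f)-t^2\kappa^2d.
\]
If $J(g\|f)\ge c_1d/m$, the choice $t=c_1/(2\kappa^2m)$ gives $\KL(g\|f)\ge c_1^2d/(8\kappa^2m^2)$. Finally, Theorem \ref{th:embed} gives $\B(f,g)\ge\KL(g\|f)/(8\kappa^4)$. The densities of Step 3 therefore have all the required properties.\qed

\end{document}
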